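# Robust Estimation under Balanced Linear Mixed Models: Sharp Exponents for the Efficiency Cost of Oblivious Cellwise Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

In Linear Mixed Models (LMMs), the minimum density power divergence estimator (MDPDE) trades efficiency against gross-error sensitivity. We determine how far this trade-off can be improved by an estimator that must also resist the replacement of some cells within a group. We consider Gaussian groups with a common size and covariance matrix, bounded covariates, and replacements that are independent of the clean responses. Let $\rho$, assumed positive, be the smallest value over the admitted replacement patterns of the first canonical correlation between retained and replaced cells. Suppose that the gross-error sensitivity is at most $M$ and the cellwise sensitivity is at most a fixed constant. As $M\to\infty$, the least possible excess of asymptotic variance over maximum likelihood is $M^{-(2\rho^2-1)/(1-\rho^2)+o(1)}$ if $\rho^2\ge1/2$, and it stays away from zero if $\rho^2<1/2$. The same rate is attained with zero cellwise sensitivity. We also obtain a result for all estimators. If a slowly vanishing fraction of the $n$ groups has cellwise outliers and a fraction $\omega/\sqrt n$ is wholly replaced, the local asymptotic minimax excess risk is $\omega^{4\rho^2-2+o(1)}$ as $\omega\to0$, for $\rho^2\ge1/2$. Finally, the MDPDE with a small tuning parameter can be beaten in both variance and gross-error sensitivity, with zero cellwise sensitivity, if $\rho^2>3/4$, but not if $\rho^2<3/4$.

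**Keywords:** Cellwise Contamination, Gross-Error Sensitivity, Linear Mixed Models, Minimum Density Power Divergence Estimator.

## 1 Introduction

Linear Mixed Models describe data that come in groups of correlated measurements, such as repeated observations on a subject. Two kinds of gross error are natural for such data. A *casewise* outlier replaces a whole group. A *cellwise* outlier replaces some measurements and leaves the others intact.

Most robust methods for LMMs address the first kind, for example the S-estimators of Copt and Victoria-Feser (2006) and Lopuhaä et al. (2023). Saraceno et al. (2020) adapted the MDPDE of Basu et al. (1998) and Ghosh and Basu (2013) to LMMs. They computed its efficiency, and its gross-error sensitivity for the fixed effects, as functions of the tuning parameter $\alpha$. In their real-data example they also substituted individual cells and found the estimator stable. This raises the question of which combinations of efficiency, casewise resistance and cellwise resistance are possible.

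For casewise outliers alone the question is Hampel's problem, solved by truncating the score (Hampel et al., 1986). Its minimax version is treated by Rieder (1994). Alqallaf et al. (2009) introduced the cellwise model and its influence function. Cellwise robust estimators include the composite estimators of Agostinelli and Yohai (2016) for LMMs and the composite divergence estimators of Ghosh et al. (2026); see Hubert et al. (2026) for a review. Lounici and Pacreau (2023) proved cellwise minimax lower bounds using distributions with independent coordinates. We know of no earlier sharp bound on the efficiency compatible with given casewise and cellwise sensitivities.

In the present work we find the exact exponent of this trade-off for balanced Gaussian LMMs, when the replacements are independent of the clean responses. The answer depends on a single canonical correlation $\rho$, assumed positive. The exponent is the same whether the cellwise sensitivity is required to be bounded by a constant or to be zero. The estimator that attains it remains $\sqrt n$-consistent under cellwise contamination of most groups, provided that the intact groups have a nondegenerate design.

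Estimating functions that are orthogonal to a nonparametric nuisance are standard in semiparametric theory (Bickel et al., 1993; Bonhomme, 2012). Here we construct them from products of the first-order operators of Stein (1972). Inverting these operators in a space of functions with Gaussian growth gives the sharp exponent. The minimax lower bound combines the van Trees inequality with Huber's device of using contamination to make the tails of two distributions equal.

The rest of the paper is organized as follows. Section 2 describes the contamination model and the sensitivity measures. Section 3 states the results and compares them with the MDPDE. Section 4 contains concluding remarks. All proofs are in the Supplementary Material, which follows it.

## 2 Cellwise contamination for independent non-homogeneous observations

We consider the balanced LMM of Saraceno et al. (2020, Section 3.3). The clean groups are independent, with
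$$Y_i\sim P_i=N_p(X_i\beta,V),\qquad V=\sum_{j=0}^r\sigma_j^2U_j,\qquad U_0=I_p,\quad U_j=Z_jZ_j^\top .$$
The size $p\ge2$ is fixed. Put $\sigma=(\sigma_0^2,\dots,\sigma_r^2)$ and $\theta=(\beta,\sigma)\in\Theta$, where $\beta\in\mathbb R^k$ and $k\ge1$.

Let $\mathcal A$ be a nonempty family of nonempty proper subsets of $\{1,\dots,p\}$. A set $A\in\mathcal A$ lists the cells that are *retained*. The main examples are the sets of size $p-1$, and all nonempty proper subsets. We observe independent vectors $\tilde Y_i$ with distributions
$$G_i=\pi_iP_i+\sum_{A\in\mathcal A}\delta_{iA}\,P_{i,A}\otimes H_{iA}+\varepsilon_iH_i .\tag{1}$$
Here $P_{i,A}$ is the marginal of $P_i$ on $A$, and the weights are nonnegative and sum to one. The weights and the distributions $H_{iA}$ and $H_i$ are unknown and otherwise arbitrary. Thus the pattern and the substituted values may depend on each other, on the design and on $\theta$, but not on the clean responses. We call such contamination *oblivious*. Write $\bar\delta=n^{-1}\sum_{i,A}\delta_{iA}$ and $\bar\varepsilon=n^{-1}\sum_i\varepsilon_i$.

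Let $Q(y)=\frac12y^\top V^{-1}y$. The score of a Gaussian vector for its mean and for $\sigma$, at the residual $y$, is
$$S(y)=\begin{pmatrix}V^{-1}y\\ S^\sigma(y)\end{pmatrix},\qquad S_j^\sigma(y)=\tfrac12y^\top V^{-1}U_jV^{-1}y-\tfrac12\operatorname{Tr}(V^{-1}U_j).$$
Note that $\sigma^\top S^\sigma=Q-p/2$. The matrix $J=E(SS^\top)$ is block diagonal, with blocks $V^{-1}$ and $J_\sigma$. With $B_i=\operatorname{Block\text{-}Diag}(X_i,I_{r+1})$, the score of group $i$ and the average information are
$$s_i(y)=B_i^\top S(y-X_i\beta),\qquad \mathcal I_n=\frac1n\sum_iB_i^\top JB_i .$$

An *influence family* at $\theta$ consists of Borel functions $\psi_i\in L^2(P_i)$ such that
$$E\psi_i(Y_i)=0,\qquad \frac1n\sum_iE\big[\psi_i(Y_i)s_i(Y_i)^\top\big]=I .\tag{2}$$
These are the usual conditions on a regular estimator with $\hat\theta-\theta\approx n^{-1}\sum_i\psi_i(Y_i)$. Maximum likelihood corresponds to $\varphi_i=\mathcal I_n^{-1}s_i$. By (2), the *excess variance* of $\psi$ is
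$$\mathcal E(\psi)=\frac1n\sum_iE|\psi_i|^2-\operatorname{Tr}\mathcal I_n^{-1}=\frac1n\sum_iE|\psi_i-\varphi_i|^2 .$$
The *gross-error sensitivity* and the *cellwise sensitivity* are
$$\gamma(\psi)=\max_i\sup_y|\psi_i(y)|,\qquad \gamma_{\mathcal A}(\psi)=\max_i\max_{A\in\mathcal A}\sup_z\big|E\psi_i(Y_{i,A},z)\big| ,$$
where $z$ fills the cells outside $A$. The cellwise influence function of Alqallaf et al. (2009) is the sum of these expectations over the single-cell patterns. We call $\psi$ *immune* if $\gamma_{\mathcal A}(\psi)=0$.

An influence family *for $\beta$* takes values in $\mathbb R^k$ and has $(I_k,0)$ on the right of (2). Its measures are defined in the same way, using the $\beta$-blocks of $\varphi_i$ and $\mathcal I_n$.

## 3 The cost of cellwise resistance for Linear Mixed Models

Let $\rho_A$ be the largest canonical correlation between $Y_{i,A}$ and $Y_{i,A^c}$. Put
$$\rho=\min_{A\in\mathcal A}\rho_A,\qquad a=\frac{2\rho^2-1}{1-\rho^2},\qquad a_+=\max(a,0).$$
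These are continuous functions of $\sigma$. We assume the following conditions throughout.

* **(CM1)** The matrices $U_0,\dots,U_r$ are linearly independent, and $\Theta$ is a compact box with nonempty interior in $\mathbb R^k\times(0,\infty)^{r+1}$.
* **(CM2)** For some $C_0$, we have $\|X_i\|\le C_0$ and $\lambda_{\min}(n^{-1}\sum_iX_i^\top X_i)\ge1/C_0$ for all $n$ considered.
* **(CM3)** $\rho>0$ at every point of $\Theta$.

Condition (CM3) holds, for instance, if there is a random intercept and the $Z_j$ have nonnegative entries. Lower bounds for $\beta$ alone need one more condition.

* **(CM4)** For some $A\in\mathcal A$ with $\rho_A=\rho$, the average of $\|(V^{-1}X_i)_{A^c}\|^2$ over $i\le n$ is bounded away from zero. The subscript selects rows.

Constants below do not depend on $n$.

### 3.1 Asymptotic efficiency

Fix an interior point $\theta_0$ of $\Theta$ and a sequence $\delta_n\to0$ with $\sqrt n\,\delta_n\to\infty$. Define the local minimax excess risk
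$$R_n(\omega)=\inf_{\hat\theta}\ \sup\ nE|\hat\theta-\theta|^2-\operatorname{Tr}\mathcal I_n(\theta_0)^{-1}.$$
The infimum is over all estimators. The supremum is over $|\theta-\theta_0|\le n^{-1/4}$ and over all distributions (1) with $\bar\delta\le\delta_n$ and $\bar\varepsilon\le\omega/\sqrt n$.

**Theorem 1.** *Assume (CM1)–(CM3), and evaluate $\rho$ at $\theta_0$.*

*(i) If $\rho^2\ge1/2$, then for every $\eta>0$ and all sufficiently small $\omega>0$,*
$$\omega^{4\rho^2-2+\eta}\le\liminf_nR_n(\omega)\le\limsup_nR_n(\omega)\le\omega^{4\rho^2-2-\eta}.$$

*(ii) If $\rho^2<1/2$, there are $c,C>0$ such that both limits lie in $[c,C]$ for all $0<\omega\le1$.*

Thus, for $\rho^2>1/2$, a vanishing fraction of cellwise outliers costs nothing by itself, however slowly it vanishes. It does raise the cost of casewise outliers. Without cellwise outliers, truncating the score gives an excess risk of at most $\omega^{2-o(1)}$.

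### 3.2 Influence function

The analogue of Hampel's problem is to find
$$\Delta_n(M,b)=\inf\{\mathcal E(\psi):\ \gamma(\psi)\le M,\ \gamma_{\mathcal A}(\psi)\le b\}.$$
Without the cellwise constraint, this quantity decays faster than any power of $M$.

**Theorem 2.** *Assume (CM1)–(CM3), and fix $\theta\in\Theta$, $b\ge0$ and $\eta>0$. For all sufficiently large $M$,*
$$M^{-a_+-\eta}\le\Delta_n(M,b)\le\Delta_n(M,0)\le M^{-a_++\eta}.$$
*If $\rho^2<1/2$, then $\Delta_n(M,b)\ge c>0$ for all $M$. Under (CM4), the same statements hold for influence families for $\beta$.*

One estimator attains the upper bound at all interior parameter values, and its immunity extends beyond infinitesimal contamination. Put $\mathcal I_n^\pi=n^{-1}\sum_i\pi_iB_i^\top JB_i$.

**Theorem 3.** *Assume (CM1)–(CM3). For every $\eta>0$ and all sufficiently large $M$, there are an estimator $\hat\theta_n$ and, at each $\theta\in\Theta$, an immune influence family with $\gamma(\psi)\le M$ and $\mathcal E(\psi)\le M^{-a_++\eta}$, such that*
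$$E\Big|\hat\theta_n-\theta-(\mathcal I_n^\pi)^{-1}\mathcal I_n\,\frac1n\sum_i\psi_i(\tilde Y_i)\Big|^2=O(n^{-2}).\tag{3}$$
*For any fixed $c_0>0$ and $\omega\ge0$, this holds uniformly over $\theta$ in compact subsets of the interior of $\Theta$ and over distributions (1) with*
$$\bar\varepsilon\le\omega/\sqrt n,\qquad \lambda_{\min}\Big(\frac1n\sum_i\pi_iX_i^\top X_i\Big)\ge c_0.\tag{4}$$
*In particular, if $\bar\varepsilon=0$, then $\hat\theta_n$ is $\sqrt n$-consistent and asymptotically normal with no asymptotic bias.*

The estimator does not depend on $c_0$, on $\omega$ or on the contamination. The fraction $\bar\delta$ may be any fixed number below one, subject to (4).

Below the threshold, the same number $a$ gives the exact price of immunity to one specified cell.

**Proposition 1.** *Assume (CM1) and (CM2). Let $\mathcal A$ consist of the complement of one cell $j$, and let $0<\rho^2<1/2$. For every bounded immune influence family for $\beta$, the covariance $n^{-1}\sum_iE\psi_i\psi_i^\top$ is at least*
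$$\Big[\frac1n\sum_iX_i^\top\Big(V^{-1}-a^2\,\frac{V^{-1}e_je_j^\top V^{-1}}{(V^{-1})_{jj}}\Big)X_i\Big]^{-1}\tag{5}$$
*in the positive semidefinite order, and such families approach this bound.*

With $a^2$ replaced by $1$, the bracket is the information that remains after deleting cell $j$. So immunity costs exactly the fraction $a^2$ of the information carried by that cell.

### 3.3 Comparison with the MDPDE and a particular example

As $\alpha\to0$, the MDPDE has excess variance of order $\alpha^2$. Its gross-error sensitivity has order $\alpha^{-1}$ for $\theta$ and order $\alpha^{-1/2}$ for $\beta$. Comparing these orders with Theorems 2 and 3 gives two thresholds.

**Corollary 1.** *Assume (CM1)–(CM3), fix an interior $\theta$ and $b\ge0$, and let $\alpha>0$ be sufficiently small.*

*(i) If $\rho^2>3/4$, some estimator with an immune influence family has smaller excess variance and smaller gross-error sensitivity than the MDPDE.*

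*(ii) If $\rho^2<3/4$, no influence family with $\gamma_{\mathcal A}\le b$ does as well as the MDPDE on both measures.*

*(iii) Under (CM4), the same holds for $\beta$ alone, with $5/6$ in place of $3/4$.*

As an example, consider the random intercept model with intraclass correlation $\tau$. For $|A|=m$, the first canonical correlation is the correlation between the two block means:
$$\rho_A^2=\frac{\tau^2}{\big(\tau+\frac{1-\tau}m\big)\big(\tau+\frac{1-\tau}{p-m}\big)} .$$
It is smallest for $m=1$ and $m=p-1$. Hence protection against every proper subset of the cells has the same exponent as protection against single cells, with
$$\rho^2=\frac{(p-1)\tau^2}{1+(p-2)\tau}.$$
Condition (CM4) holds if there is a fixed intercept. The table gives the values of $\tau$ at the three thresholds.

| Group size | $\rho^2=1/2$ | $\rho^2=3/4$ | $\rho^2=5/6$ |
|---|---|---|---|
| $p=2$ | 0.707 | 0.866 | 0.913 |
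| $p=12$ | 0.539 | 0.770 | 0.847 |
| $p\to\infty$ | 0.500 | 0.750 | 0.833 |

The covariance matrix in the simulations of Saraceno et al. (2020) has eigenvalues $1/4$ (eight times), $5/8$, $1$ (twice) and $11/8$. For single cells this gives $\rho^2\approx0.34$, which is below the first threshold. By Proposition 1, immunity to one cell then costs about 24% of that cell's information on $\beta$.

## 4 Conclusions

For balanced Gaussian LMMs with oblivious replacements and $\rho>0$, we have found the exponent of the best trade-off between efficiency and gross-error sensitivity under a bound on the cellwise sensitivity. We have also found the exponent of the corresponding minimax risk. Neither can be improved, and both are attained with zero cellwise sensitivity.

Several limitations remain. The results identify exponents, and at $\rho^2=1/2$ they do not decide whether the excess variance tends to zero. The construction uses a differential operator of very high order. Its constants may be very large, and we do not offer it as a practical algorithm. Unbalanced designs, contaminated covariates and replacements that depend on the clean responses are not covered.

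# Supplementary Material

We write $f$ for the density of $P=N_p(0,V)$ and $f_A$ for its marginal on $A$, and we put $Q_A(y)=\frac12y_A^\top V_A^{-1}y_A$. The letters $c$ and $C$ denote positive constants that may change from line to line. The matrix $(V^{-1})_{AA}$ is the inverse conditional covariance of $Y_A$ given $Y_{A^c}$. Therefore
$$1-\rho_A^2=\min_v\frac{v_A^\top V_A^{-1}v_A}{v^\top V^{-1}v},\tag{6}$$
where the minimum is over nonzero vectors $v$ that vanish outside $A$.

## SM–1 Construction of immune estimating functions

**Lemma 1.** *For $l=1,\dots,m$, let $f_l$ be a Gaussian density in the variables $A_l\in\mathcal A$, and let $v_l\ne0$ vanish outside $A_l$. Put*
$$D_l=\partial_{v_l}-(\partial_{v_l}\log f_l),\qquad L=D_m^{N_m}\cdots D_1^{N_1},\qquad N_l=3\cdot2^{l-1}.$$
*Let $L^*$ be the formal adjoint of $L$. For every $g\in C_c^\infty(\mathbb R^p)$, every $l$, every polynomial $u$ of degree at most two and every $z$,*
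$$\int(L^*g)(y_{A_l},z)\,u(y_{A_l})f_l(y_{A_l})\,dy_{A_l}=0 .$$

*Proof.* Let $\mathcal F_l^d$ be the set of functions $f_l\,w$, where $w$ is a polynomial of degree at most $d$ in $y_{A_l}$ whose coefficients are smooth functions of the other variables. Each $D_j$ is a directional derivative plus multiplication by an affine function, so it maps $\mathcal F_l^d$ into $\mathcal F_l^{d+1}$. Since $D_l(f_lw)=f_l\,\partial_{v_l}w$, the operator $D_l^{d+1}$ annihilates $\mathcal F_l^d$.

Now $2+N_1+\dots+N_{l-1}=N_l-1$, so $L$ annihilates $\mathcal F_l^2$. Integration by parts gives $\int(L^*g)\,uf_l\,h=0$ for every smooth function $h$ of the variables outside $A_l$. The integral in the statement is continuous in $z$, and so it vanishes for all $z$. ∎

Let $\mathcal O$ be the space of smooth functions on $\mathbb R^p$ all of whose derivatives have polynomial growth.

**Lemma 2.** *Let $v$ vanish outside $A$, and let $\lambda>0$ satisfy*
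$$\kappa=\lambda\,v^\top V^{-1}v-v_A^\top V_A^{-1}v_A>0 .$$
*Then the adjoint of $D=\partial_v+(\partial_vQ_A)$ maps $e^{\lambda Q}\mathcal O$ onto itself. A right inverse can be chosen to depend smoothly on $\sigma$, with locally uniform growth bounds.*

*Proof.* We have
$$D^*(e^{\lambda Q}u)=-e^{\lambda Q}(\partial_v+\ell)u,\qquad \ell=\partial_v(\lambda Q-Q_A).$$
The function $\ell$ is linear and $\ell(v)=\kappa$. Write $y=w+tv$ with $\ell(w)=0$, so that $\partial_v+\ell=\partial_t+\kappa t$. For $h\in\mathcal O$, the function
$$u(w+tv)=\int_0^te^{-\kappa(t^2-x^2)/2}\,h(w+xv)\,dx$$
solves $(\partial_t+\kappa t)u=h$. The exponential factor is at most one, so $u$ and all its $w$-derivatives have polynomial growth. The remaining derivatives are bounded inductively from $\partial_tu=h-\kappa tu$. The formula is smooth in $\sigma$, and the bounds are uniform on compact sets where $\kappa>0$. ∎

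**Lemma 3.** *For every $\eta>0$ and all sufficiently large $M$, there is a function $\tilde S(y;\sigma)$, smooth in both arguments and vanishing for $y$ outside a fixed compact set, such that at every point of $\Theta$:*

*(a) $E\tilde S=0$ and $E(\tilde SS^\top)=J$;*

*(b) $\int\tilde S(y_A,z)\,u(y_A)f_A(y_A)\,dy_A=0$ for all $A\in\mathcal A$, all $z$ and all polynomials $u$ of degree at most two;*

*(c) $|\tilde S|\le M$ and $E|\tilde S-S|^2\le M^{-a_++\eta}$.*

*Proof.* Properties (a)–(c) are preserved under convex combinations. By compactness and a smooth partition of unity in $\sigma$, it suffices to work near one point.

At that point, choose $\lambda\in(1-\rho^2,1)$ with $1/\lambda-2>a-\eta/2$. This is possible because $a=1/(1-\rho^2)-2$. For each $A\in\mathcal A$, let $v^A$ attain the minimum in (6). Since $\lambda>1-\rho_A^2$, the corresponding $\kappa$ is positive. These strict inequalities persist on a compact neighbourhood, on which we keep $\lambda$ and the $v^A$ fixed.

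Let $L$ be the operator of Lemma 1 for the densities $f_A$ and the directions $v^A$. Put $F=(1,S^\top)^\top$, whose components lie in $e^{\lambda Q}\mathcal O$. Applying Lemma 2 to each factor of $L^*$, we obtain $g$ with components in $e^{\lambda Q}\mathcal O$ such that $L^*g=F$.

Take a smooth function $\chi$ that equals one on $(-\infty,0]$ and zero on $[1,\infty)$. For $T\ge2$ define
$$F_T=L^*\big(\chi(Q-T)\,g\big).$$
By Lemma 1, $F_T$ satisfies (b). It equals $F$ on $\{Q<T\}$ and vanishes on $\{Q>T+1\}$. The derivatives of $\chi(Q-T)$ have polynomial bounds that are uniform in $T$, so
$$|F_T|\le CT^Ce^{\lambda T}.$$
Under $P$ we have $2Q\sim\chi_p^2$, and hence $P(Q\ge T)\le CT^Ce^{-T}$. With $\Omega=E(FF^\top)$ and $\Omega_T=E(F_TF^\top)$, it follows that
$$\|\Omega_T-\Omega\|\le CT^Ce^{-(1-\lambda)T},\qquad E|F_T-F|^2\le CT^Ce^{-(1-2\lambda)T}.$$

By (CM1), $\Omega$ is positive definite. As $\lambda<1$, the matrix $\Omega_T$ is invertible for large $T$. Let $\tilde S$ consist of all components but the first of $\Omega\Omega_T^{-1}F_T$. Then (a) and (b) hold, and
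$$|\tilde S|\le CT^Ce^{\lambda T},\qquad E|\tilde S-S|^2\le CT^Ce^{-(1-2\lambda)T}.$$

If $\lambda<1/2$, choose $T$ so that the first bound equals $M$. The second is then at most $C(\log M)^CM^{-(1/\lambda-2)}$, which gives (c). If $\lambda\ge1/2$, then $a<\eta/2$, and a fixed large $T$ gives (c) for large $M$. ∎

Define
$$\psi_i(y)=\mathcal I_n^{-1}B_i^\top\tilde S(y-X_i\beta;\sigma).\tag{7}$$
By (a) and (b), this is an immune influence family. The matrices $\mathcal I_n^{-1}B_i^\top$ are uniformly bounded. Applying Lemma 3 with $M/C$ and $\eta/2$ therefore gives $\gamma(\psi)\le M$ and $\mathcal E(\psi)\le M^{-a_++\eta}$ for large $M$.

## SM–2 Proofs of Theorem 2 and Corollary 1

The upper bound in Theorem 2 follows from (7), or from its first $k$ components. The lower bound uses the following fact.

**Lemma 4.** *Let $\nu=P_A\otimes H$, where $H$ is uniform on a unit ball whose centre has norm at most $R$. Put $\Lambda=d\nu/dP$. If $1<q<1/\rho_A^2$, then $E_P\Lambda^q\le C(q,R)$.*

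*Proof.* We have $E_P\Lambda^q\le C\int f_A^qf^{1-q}\,dy$, with $y_{A^c}$ restricted to a bounded set. In $y_A$ this is a Gaussian integral with matrix $qV_A^{-1}-(q-1)(V^{-1})_{AA}$. By (6), that matrix is positive definite when $q(1-\rho_A^2)>q-1$, that is, when $q\rho_A^2<1$. ∎

*Proof of the lower bound in Theorem 2.* We measure each response from its mean and fix $A$ with $\rho_A=\rho$. We first show that, for at least a fixed fraction of the groups, there are a unit vector $c_i$ and a measure $\nu_i$ as in Lemma 4, with a common $R$, such that
$$\int c_i^\top\varphi_i\,d\nu_i\ge b+1.\tag{8}$$

For $\theta$, take $c_i$ proportional to $(0,J_\sigma\sigma)$. Then $c_i^\top\varphi_i=(Q-p/2)/|J_\sigma\sigma|$. Its integral tends to infinity as the ball moves away, so (8) holds for every $i$.

For $\beta$, take $A$ from (CM4) and let $z$ be the centre of the ball. The integral of the $\beta$-block of $\varphi_i$ is
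$$\Big(\frac1n\sum_lX_l^\top V^{-1}X_l\Big)^{-1}\big[(V^{-1}X_i)_{A^c}\big]^\top z .$$
By (CM2) and (CM4), this linear map of $z$ has norm at least $c$ for a fixed fraction of the groups. This again gives (8).

Now let $\gamma(\psi)\le M$ and $\gamma_{\mathcal A}(\psi)\le b$. For a group satisfying (8), put $u=c_i^\top(\varphi_i-\psi_i)$. Then
$$\int u\,d\nu_i\ge1,\qquad |u|\le M+C(1+Q).$$
For large $M$, the set $\{Q>M\}$ contributes at most $1/2$ to $\int|u|\,d\nu_i$, uniformly in $i$. Take $q\in(1,2]$ with $q<1/\rho^2$, and let $q'\ge2$ be its conjugate exponent. Hölder's inequality and Lemma 4 give
$$\frac12\le C\big(E_P|u|^{q'}\mathbf 1\{Q\le M\}\big)^{1/q'}\le C\big(M^{q'-2}E_Pu^2\big)^{1/q'} .$$
Averaging over these groups, we obtain $\mathcal E(\psi)\ge cM^{2-q'}$.

If $\rho^2\ge1/2$, let $q\uparrow1/\rho^2$, so that $q'-2\downarrow a$. If $\rho^2<1/2$, take $q=2$. The resulting constant bound extends to all $M$ by monotonicity. ∎

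*Proof of Corollary 1.* In the balanced model, the estimating equations of the MDPDE give the influence family
$$\psi_{\alpha,i}=\Big[\frac1n\sum_lB_l^\top E(e^{-\alpha Q}SS^\top)B_l\Big]^{-1}B_i^\top\big(e^{-\alpha Q}S-E(e^{-\alpha Q}S)\big).$$
Its $\beta$-block is $(1+\alpha)^{p/2+1}e^{-\alpha Q}$ times that of $\varphi_i$. This block has gross-error sensitivity of order $\alpha^{-1/2}$. Its variance relative to maximum likelihood is $\big(1+\alpha^2/(1+2\alpha)\big)^{p/2+1}$, as in Saraceno et al. (2020), so its excess variance has order $\alpha^2$.

The $\sigma$-block differs from that of $\varphi_i$ by $O(\alpha)$ in $L^2$. Its supremum has order $\alpha^{-1}$, because $S^\sigma$ is quadratic and $\sigma^\top S^\sigma=Q-p/2$.

Hence $\mathcal E\asymp\gamma^{-2}$ for $\theta$, and $\mathcal E\asymp\gamma^{-4}$ for $\beta$. We have $a=2$ at $\rho^2=3/4$ and $a=4$ at $\rho^2=5/6$. Above these thresholds, apply Theorem 3 with $M=\gamma/2$. Below them, apply Theorem 2 with $M=\gamma$. ∎

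## SM–3 Proof of Theorem 3

**Step 1: test functions.** Write $\zeta=(\mu,\sigma)$, and let $f_\zeta$ be the density of $P_\zeta=N_p(\mu,V(\sigma))$. The points $\zeta_i(\theta)=(X_i\beta,\sigma)$ lie in a compact set on which $\rho>0$. For $\zeta,\zeta'$ in this set we construct a continuous function $h(y;\zeta,\zeta')$, vanishing for $y$ outside a fixed compact set, with two properties:

* It integrates to zero under $P_\zeta$, and under $P_{\zeta,A}\otimes H$ and $P_{\zeta',A}\otimes H$ for all $A\in\mathcal A$ and all $H$.
* The function $\Gamma(\zeta,\zeta')=\int hf_{\zeta'}$ is nonnegative, and it is positive when $\zeta\ne\zeta'$.

By a partition of unity, it suffices to work near one pair, with covariance matrices $V$ and $V'$. Condition (CM3) says that the blocks $(V^{-1})_{A^cA}$ and $(V'^{-1})_{A^cA}$ are nonzero. A vector space is not the union of two proper subspaces. Hence, for each $A$, there is a vector $v^A$ vanishing outside $A$ such that $(V^{-1}v^A)_{A^c}$ and $(V'^{-1}v^A)_{A^c}$ are both nonzero. This remains true nearby.

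Let $L$ be the operator of Lemma 1 for the $2|\mathcal A|$ marginals of $f_\zeta$ and $f_{\zeta'}$, with these directions. For a polynomial $u$, each factor of $L$ maps $uf_\zeta$ to $(\partial_vu+\ell u)f_\zeta$. Here $\ell$ is affine, and it is not constant because it depends on $y_{A^c}$. So each factor raises the degree of a nonzero $u$ by one.

It follows that $g=Lf_\zeta$ is a nonzero polynomial times $f_\zeta$, and likewise for $g'=Lf_{\zeta'}$. If $\zeta\ne\zeta'$, the ratio $f_\zeta/f_{\zeta'}$ is the exponential of a nonconstant polynomial and is not rational. The analytic functions $g$ and $g'$ are then linearly independent on every open set.

Fix a nonzero $\chi\ge0$ in $C_c^\infty$, and write $\langle g,g'\rangle=\int\chi gg'$. Put
$$h=L^*\big(\chi\,[\langle g,g\rangle g'-\langle g,g'\rangle g]\big).$$
The first property follows from Lemma 1 and integration by parts. The second holds because $\Gamma$ is the Gram determinant of $g$ and $g'$.

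**Step 2: a preliminary estimator.** Let $\tilde\theta$ minimize $\max_{\theta''\in\Theta}|T_n(\theta',\theta'')|$ over $\theta'\in\Theta$, where
$$T_n(\theta',\theta'')=\frac1n\sum_ih\big(\tilde Y_i;\zeta_i(\theta'),\zeta_i(\theta'')\big).$$
If $\theta$ is the true value, Step 1 gives
$$ET_n(\theta,\theta'')=O(\bar\varepsilon),\qquad ET_n(\theta',\theta)=\frac1n\sum_i\pi_i\Gamma\big(\zeta_i(\theta'),\zeta_i(\theta)\big)+O(\bar\varepsilon).$$

Fix $\varrho>0$ and suppose that $|\theta'-\theta|\ge\varrho$. By (4) and (CM2),
$$\frac1n\sum_i\pi_i|\zeta_i(\theta')-\zeta_i(\theta)|^2\ge c\varrho^2 .$$
By compactness, for each $x>0$ there is $c_x>0$ with $\Gamma(\zeta,\zeta')\ge c_x(|\zeta-\zeta'|^2-x)$. Taking $x=c\varrho^2/2$ shows that $ET_n(\theta',\theta)$ is bounded away from zero for large $n$.

The summands of $T_n$ are bounded and uniformly equicontinuous in the parameters. Hoeffding's inequality on a finite net shows that $\sup|T_n-ET_n|$ exceeds any given positive constant with exponentially small probability. Hence $\Pr(|\tilde\theta-\theta|>\varrho)\le Ce^{-cn}$.

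**Step 3: the estimator.** Put
$$\Psi_n(\theta)=\frac1n\sum_iB_i^\top\tilde S(\tilde Y_i-X_i\beta;\sigma),$$
which equals $\mathcal I_n\,n^{-1}\sum_i\psi_i(\tilde Y_i)$ for the family (7). Let $\hat\theta_n$ be a root of $\Psi_n$ in $\Theta$ closest to $\tilde\theta$. If there is no root, let $\hat\theta_n=\tilde\theta$.

By Lemma 3, the $i$-th summand integrates to zero under $P_i$ and under $P_{i,A}\otimes H$, identically in $\theta$. We differentiate these identities with $H$ fixed. Under $P_i$, property (a) shows that the derivative of the summand has mean $-B_i^\top JB_i$. Under $P_{i,A}\otimes H$ its mean is zero by (b), since the score of $P_{i,A}$ is a polynomial of degree at most two. Thus, at the true $\theta$,
$$E\Psi_n(\theta)=O(\bar\varepsilon),\qquad E\,\partial_\theta\Psi_n(\theta)=-\mathcal I_n^\pi+O(\bar\varepsilon).$$
Condition (4) gives $\mathcal I_n^\pi\succeq cI$, and the second derivatives of $\Psi_n$ are uniformly bounded.

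Choose a small fixed $\varrho$. Outside an event of probability at most $Ce^{-cn}$, the following three statements hold:

* $|\tilde\theta-\theta|\le\varrho$;
* $|(\mathcal I_n^\pi)^{-1}\Psi_n(\theta)|\le\varrho/2$;
* the map $\theta'\mapsto\theta'+(\mathcal I_n^\pi)^{-1}\Psi_n(\theta')$ has Lipschitz constant at most $1/2$ on the ball of radius $3\varrho$ about $\theta$.

The map then has a unique fixed point in this ball, at distance at most $2|(\mathcal I_n^\pi)^{-1}\Psi_n(\theta)|\le\varrho$ from $\theta$. This is the root closest to $\tilde\theta$. Taylor's formula gives
$$\big|\hat\theta_n-\theta-(\mathcal I_n^\pi)^{-1}\Psi_n(\theta)\big|\le C\big(|\Psi_n(\theta)|+\|\partial_\theta\Psi_n(\theta)+\mathcal I_n^\pi\|\big)\,|\Psi_n(\theta)| .$$
Both quantities in parentheses are norms of averages of bounded independent terms, with overall mean $O(n^{-1/2})$. Their fourth moments are therefore $O(n^{-2})$. On the exceptional event all quantities are bounded. This proves (3).

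If $\bar\varepsilon=0$, the summands of $\Psi_n(\theta)$ have mean zero. Property (a) implies $E(\tilde S\tilde S^\top)\succeq J$, so their average covariance is at least $\mathcal I_n^\pi$. Lyapunov's theorem gives asymptotic normality. ∎

## SM–4 Proof of Theorem 1

**Upper bound.** Since $\bar\delta+\bar\varepsilon\to0$, condition (4) holds for large $n$ and $\mathcal I_n^\pi-\mathcal I_n\to0$. By immunity, the mean of $n^{-1}\sum_i\psi_i(\tilde Y_i)$ has norm at most $M\omega/\sqrt n$. The average second moment of its summands is at most
$$\operatorname{Tr}\mathcal I_n^{-1}+\mathcal E(\psi)+M^2(\bar\delta+\bar\varepsilon).$$
Theorem 3 and continuity in $\theta$ now give
$$\limsup_nR_n(\omega)\le M^{-a_++\eta}+\omega^2M^2 .$$
If $\rho^2\ge1/2$, take $M=\omega^{-2(1-\rho^2)}$. Then $M^{-a}=\omega^2M^2=\omega^{4\rho^2-2}$, and $\eta$ is arbitrary. If $\rho^2<1/2$, keep $M$ fixed.

**Lower bound.** We use the matrix van Trees inequality (Van Trees, 1968; see also Gill and Levit, 1995). Consider a smooth model with information matrix $I(\vartheta)$, and a $C^1$ prior on a box that vanishes on the boundary and has information matrix $I_0$. The Bayes mean squared error matrix of every estimator is then at least $(EI(\vartheta)+I_0)^{-1}$. A squared-cosine prior on an interval of length $l$ has information less than $40/l^2$.

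*A subfamily of (1).* We measure the response of group $i$ from $X_i\beta_0$ and suppress the index $i$. Choose $A$ with $\rho_A=\rho$. Let $\nu_\theta$ be the density of $P_{\theta,A}\otimes H$, where $H$ is uniform on a fixed unit ball. We place the ball so that $\int(Q-p/2)\nu_{\theta_0}\ge2$, with $Q$ evaluated at $\theta_0$. Put $\Lambda=\nu_{\theta_0}/f_{\theta_0}$.

Take $q\in(1,2]$ with $q<1/\rho^2$, and define
$$K=\omega^{-2/q},\qquad \chi=\mathbf 1\{\Lambda\le K,\ |y|\le R\},\qquad m_\theta=\int(1-\chi)\nu_\theta .$$
By Lemma 4, for small $\omega$ and sufficiently large $R=R(\omega)$,
$$m_{\theta_0}\le C_1K^{1-q},\qquad E(\chi\Lambda)^2\le C_1K^{2-q},\qquad \int(Q-p/2)\,\chi\,\nu_{\theta_0}\ge1,\tag{9}$$
where $C_1$ does not depend on $\omega$.

Put $t=\omega K^{q-1}/(2C_1)$ and $\delta^*=t/\sqrt n$. For $0\le\delta\le\delta^*$, consider the density
$$g_{\theta,\delta}=\pi f_\theta+\delta\nu_\theta+(\delta^*-\delta)(1-\chi)\nu_\theta,\qquad \pi=1-\delta-(\delta^*-\delta)m_\theta .$$
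It has the form (1). For large $n$ and $|\theta-\theta_0|\le n^{-1/4}$, its cellwise weight is at most $\delta_n$. Its casewise weight is at most $\delta^*m_\theta\le\omega/\sqrt n$. The casewise term cancels the dependence of the contamination on $\delta$ wherever $\chi=0$.

*Its information.* Let $s$ and $s_A$ be the scores of $P_\theta$ and $P_{\theta,A}$, and put $\tilde\nu=g-\pi f_\theta$. Then $0\le\tilde\nu\le\delta^*\nu_\theta$, and
$$\partial_\theta\log g=s+\frac{f_\theta\,\partial_\theta\pi+\tilde\nu\,(s_A-s)}{g}.$$
The fraction has second moment under $g$ at most
$$\frac{2|\partial_\theta\pi|^2}{\pi}+2\int|s_A-s|^2\,\tilde\nu=O(n^{-1/2}).$$
Also,
$$\partial_\delta\log g=\frac{u_\theta f_\theta}{g},\qquad u_\theta=\frac{\chi\nu_\theta}{f_\theta}-(1-m_\theta).$$
The function $u_\theta$ is bounded because $\chi$ has bounded support. The second moment of $\partial_\delta\log g$ is at most $E_\theta u_\theta^2/\pi$. Its product with $\partial_\theta\log g$ has mean $\int s\chi\nu_\theta+o(1)$. By (CM2), all these estimates are uniform over the groups.

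Use independent squared-cosine priors for $\delta$ on $[0,\delta^*]$, and for the coordinates of $\theta$ on intervals of length $cn^{-1/4}$ centred at $\theta_0$. The sum of the sample and prior information matrices, divided by $n$, is at most
$$\begin{pmatrix}\mathcal I_n&w_n\\ w_n^\top&v+40/t^2\end{pmatrix}+o(1).$$
Here everything is evaluated at $\theta_0$, with $v=\operatorname{Var}(\chi\Lambda)$ and $w_n=n^{-1}\sum_i\int s_i\chi\nu_{\theta_0}$. The Schur complement of $\mathcal I_n$ in this matrix lies between $40/t^2$ and $v+40/t^2$. Inverting and taking the trace of the $\theta$-block gives
$$R_n(\omega)\ge\frac{|\mathcal I_n^{-1}w_n|^2}{v+40/t^2}-o(1).$$

By (9) and the identity $\sigma^\top S^\sigma=Q-p/2$, we have $(0,\sigma)^\top w_n\ge1$. So the numerator is at least $c$. The denominator is at most
$$C\big(K^{2-q}+\omega^{-2}K^{2-2q}\big)=2C\,\omega^{2-4/q}.$$
Hence $\liminf_nR_n(\omega)\ge c\,\omega^{4/q-2}$. For (i), let $q\uparrow1/\rho^2$. For (ii), take $q=2$ and use monotonicity in $\omega$. ∎

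## SM–5 Proof of Proposition 1

Let $A$ be the complement of $\{j\}$, and put $W(z)=\int f_A(y_A)^2/f(y_A,z)\,dy_A$. After standardizing $y_A$, conditioning on $y_j=z$ affects only one direction. With $x=z/\sqrt{V_{jj}}$, a one-dimensional Gaussian integral gives
$$f_{\{j\}}(z)\,W(z)=\frac{1-\rho^2}{\sqrt{1-2\rho^2}}\exp\Big(\frac{\rho^2x^2}{1-2\rho^2}\Big).$$
Since $V_{jj}(1-\rho^2)=1/(V^{-1})_{jj}$, it follows that
$$\int\frac{z^2}{W(z)}\,dz=\frac{V_{jj}(1-2\rho^2)^2}{1-\rho^2}=\frac{a^2}{(V^{-1})_{jj}} .$$

Define
$$\Lambda(y)=\frac{y_j\,f_A(y_A)}{W(y_j)f(y)},\qquad S^\circ(y)=V^{-1}\big(y-e_j\Lambda(y)\big).$$
Direct integration gives $E\Lambda^2=a^2/(V^{-1})_{jj}$ and $E(y\Lambda)=e_j\,E\Lambda^2$. Thus both $E(S^\circ S^{\circ\top})$ and $E(S^\circ y^\top V^{-1})$ equal the matrix in round brackets in (5). This matrix is positive definite because $a^2<1$.

If $\psi_i$ is bounded and immune, Fubini's theorem gives $E(\psi_i\Lambda)=0$. Condition (2) then reads $n^{-1}\sum_iE(\psi_iS^{\circ\top})X_i=I_k$. The matrix Cauchy–Schwarz inequality proves the bound (5).

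For the converse, note that $S^\circ$ is odd and that $\int S^\circ(y_A,z)f_A(y_A)\,dy_A=0$ for every $z$. Put
$$S^\circ_{K,R}=\mathbf 1\{|y_j|\le K\}\Big(S^\circ\,\mathbf 1\{|y_A|\le R\}-\int_{|x|\le R}S^\circ(x,y_j)f_A(x)\,dx\Big).$$
This function is bounded, odd and immune. As $R\to\infty$, the subtracted integral tends to zero uniformly on $|y_j|\le K$. Hence $S^\circ_{K,R}\to S^\circ$ in $L^2(P)$ when first $R$ and then $K$ tend to infinity.

By oddness, $S^\circ_{K,R}$ has mean zero and is orthogonal to $S^\sigma$. Normalizing $X_i^\top S^\circ_{K,R}$ to satisfy (2) gives bounded immune influence families for $\beta$ whose covariance tends to (5). ∎
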